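\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}

\title{Exact Semidefinite Relaxations for Constrained Multilevel Minimax Optimization under Jacobian Uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study polynomial minimax problems in which two players alternate any finite number of times, under constraints that may depend on earlier moves. The feasible sets are assumed to be nonempty and compact and to satisfy the Mangasarian-Fromovitz constraint qualification. We construct a single sequence of semidefinite programs whose values converge to the minimax value. We prove that the convergence is finite when Jacobian uniqueness conditions hold recursively along all optimal plays. Uncoupled or convex inequality constraints are treated directly, and general constraints through an exact penalty with sufficiently large parameters. The proof rests on a Positivstellensatz for alternating quantifiers, whose certificates are polynomial mixed strategies. For three levels, under the linear independence constraint qualification, the conditions hold for generic payoffs of sufficiently high degree. For four levels this is false: for every polynomial payoff $C^2$-close to an explicit cubic, all our relaxations of large order are inexact.

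\vskip 6pt \noindent \textbf{Key words}: multilevel minimax optimization, coupled constraints, Jacobian uniqueness conditions, Positivstellensatz, semidefinite relaxation, finite convergence.
\vskip 12pt \noindent \textbf{AMS subject classification}: 90C47, 90C23, 90C22, 14P10
\end{abstract}

\section{Introduction}
Minimax problems with several alternating moves model multistage robust optimization, defender-attacker-defender planning and zero-sum games of perfect information. Let $\ell,n_1,\ldots,n_\ell$ be positive integers, let $x_j\in\R^{n_j}$ and write $u_j=(x_1,\ldots,x_j)$. Let $f$ be a polynomial in $u_\ell$, and let $h_j,g_j$ be vectors of polynomials in $u_j$. Our problem is
\begin{equation}\label{prob}
v^*=\min_{x_1\in X_1}\ \max_{x_2\in X_2(u_1)}\ \min_{x_3\in X_3(u_2)}\cdots\ f(x_1,\ldots,x_\ell),
\end{equation}
where
\[
X_j(u)=\{x\in\R^{n_j}:\ h_j(u,x)=0,\ g_j(u,x)\le0\}.
\]
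Let $H_0$ consist of the empty history, and put $H_j=\{(u,x):u\in H_{j-1},\ x\in X_j(u)\}$. The following assumption is in force throughout.

\medskip\noindent{\bf Assumption A.} For each $j$, the set $H_j$ is compact, $X_j(u)\neq\emptyset$ for $u\in H_{j-1}$, and the Mangasarian-Fromovitz constraint qualification (MFCQ) holds for $X_j(u)$ at $x$ whenever $(u,x)\in H_j$.

\medskip
We choose the signs of the value functions so that the player who moves always minimizes:
\begin{equation}\label{U}
U_\ell=(-1)^{\ell-1}f,\qquad U_{j-1}(u)=-\min_{x\in X_j(u)}U_j(u,x).
\end{equation}
Thus $v^*=-U_0$.

\begin{definition}
The empty history is the node of level $0$. If $a$ is a node of level $j-1$ and $x$ minimizes $U_j(a,\cdot)$ on $X_j(a)$, then $(a,x)$ is a node of level $j$, called a child of $a$. The nodes of level $\ell$ are called leaves, or optimal plays.
\end{definition}

For two levels, Dai and Zhang (2020) \cite{DZ} carried the local minimax points of Jin, Netrapalli and Jordan (2020) \cite{JNJ} over to coupled constraints, and derived second-order optimality conditions under Jacobian uniqueness. Ma and Ye (2025) \cite{MY} obtained conditions for calm local minimax points under weaker assumptions. These results are local. For one level, however, Jacobian uniqueness has a global consequence. Building on Marshall (2008) \cite{Mar}, Nie (2014) \cite{Nie} proved, under the archimedean condition, that the hierarchy of Lasserre (2001) \cite{Las01} has finite convergence if these conditions hold at all global minimizers. He also proved that they hold generically.

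Semidefinite methods for minimax problems have mostly concerned two levels. Lasserre (2011, 2015) \cite{Las11,Las15} approximated value functions and quantified sets by polynomials, one quantifier at a time. Laraki and Lasserre (2012) \cite{LL} treated games with simultaneous moves, and Gao, Tang and Yuan (2026) \cite{GTY} gave finite convergence conditions for bilinear max-min problems over completely positive cones. Hu and Nie (2023) \cite{HN} used polynomial extensions of lower-level solutions in an iterative method. Hu, Klep and Nie (2024) \cite{HKN} proved Positivstellens\"atze for sets defined by a universal quantifier. The work closest to ours is Bach (2023) \cite{Bach}. He relaxed a two-level problem over simple uncoupled sets to one semidefinite program, by letting the pseudo-moments of the second player depend polynomially on the first move. He observed finite convergence numerically and asked for sufficient conditions.

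Although quantifier elimination \cite{BPR} computes $v^*$ for any $\ell$, it does not give a convex relaxation of (\ref{prob}). In this paper we construct such relaxations for every $\ell$, and show that a recursive form of Jacobian uniqueness makes them exact at a finite order (Theorem \ref{th:sdp}). General constraints are first moved into an exact penalty (Proposition \ref{prop:el}). The main step is an algebraic certificate of global optimality (Theorem \ref{th:cert}). We then ask whether exactness is generic. It is for three levels, if the linear independence constraint qualification (LICQ) holds and the payoff ranges over polynomials of degree at most $D$, where $D\ge 6(n_1+n_2)$ (Theorem \ref{th:gen}). It is not for four levels, in any degree at least three (Theorem \ref{th:four}).

\section{Certificates for the Value Functions}
\subsection{Jacobian uniqueness along optimal plays}
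Fix $R$ with $|x_j|<R$ on $H_j$ for all $j$. For $u\notin H_{j-1}$, we intersect $X_j(u)$ with the ball $|x|\le R$. Put ${\rm res}_j=\|h_j\|_1+\|\max(g_j,0)\|_1$. The error bound of Robinson \cite{Rob} under MFCQ, together with compactness, gives $\kappa>0$ such that
\begin{equation}\label{eb}
{\rm dist}(x,X_j(u))\le\kappa\,{\rm res}_j(u,x)\quad\mbox{for $|x|\le R$ and $u$ near $H_{j-1}$}.
\end{equation}
Hence $X_j$ is Lipschitz near $H_{j-1}$, and $U_j$ is Lipschitz near $H_j$.

The Jacobian uniqueness conditions for a nonlinear program are the Karush-Kuhn-Tucker (KKT) conditions, LICQ, strict complementarity and the second-order sufficient condition. If the data depend smoothly on a parameter, these conditions persist. The KKT point is then locally unique, keeps its active set, and is smooth in the parameter together with its multipliers. The gradient of the local value function is the parameter gradient of the Lagrangian, and its Hessian is a rational function of the first two derivatives of the data at the solution. See \cite{Fia} and \cite[Section 2.1]{DZ}.

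The next definition and lemma are to be read together, by downward induction on the level.

\begin{definition}\label{def:reg}
A leaf has the single piece $U_\ell$. Let $z=(a,\bar x)$ be a node of level $j\ge1$ whose children, if any, are regular, and let $\varphi_1,\ldots,\varphi_N$ be its pieces. We call $z$ regular if the problem
\[
({\rm P}_z)\qquad \min_{x,\tau}\ \tau\quad{\rm s.t.}\quad \varphi_i(u,x)\le\tau\ \ (i=1,\ldots,N),\quad h_j(u,x)=0,\quad g_j(u,x)\le0
\]
with $u=a$ satisfies the Jacobian uniqueness conditions at $(\bar x,U_j(z))$. We then denote its local solution by $x_z(u)$ and its local value by $\psi_z(u)$. If all children $z$ of a node $a$ are regular, the pieces of $a$ are the germs $-\psi_z$, one for each child. Problem (\ref{prob}) is regular if all nodes of positive level are regular.
\end{definition}

For $\ell=2$ and a unique inner maximizer, this amounts to the hypotheses of \cite[Theorem 3.2]{DZ} at the global solutions, with LICQ and strict complementarity at the outer level.

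\begin{lemma}\label{lem:pieces}
Let $a$ be a node of level $j-1$ whose children are regular. Then it has finitely many children, and near $a$ the function $U_{j-1}$ is the maximum of the pieces of $a$.
\end{lemma}
{\bf Proof}. By induction, $U_j$ is the maximum of the pieces of $z$ near each child $z$. So the minimizers of $U_j(a,\cdot)$ are isolated, and they are finite in number by compactness. For $u$ near $a$, each minimizer of $U_j(u,\cdot)$ is close to one of them. It gives a KKT point of the corresponding $({\rm P}_z)$ and therefore equals $x_z(u)$. Conversely, each $x_z(u)$ is feasible and has value $\psi_z(u)$. \hfill$\Box$

\subsection{Reduction of the constraints}
Our certificates use responses that are feasible after every history, so we need the following property.

\medskip\noindent{\bf Assumption B.} There are no equality constraints. Whenever $a\in H_{j-1}$ and $g_j(a,x)<0$, there is a continuous map $\xi$ on $H_{j-1}$ with $\xi(a)=x$ and $g_j(u,\xi(u))<0$ for all $u\in H_{j-1}$.

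\medskip
Such a map exists if $g_j$ does not depend on earlier moves. By a partition of unity, it also exists if $g_j$ is convex in $x_j$.

In general we pass to the \emph{elastic form} of (\ref{prob}). Let $M$ exceed all $|h_{ji}|$ and $|g_{ji}|$ on the product of the balls $|x_j|\le R$. The move at level $j$ becomes $(x_j,t_j)$, where $t_j$ has one component for each constraint. We require $|x_j|^2\le R^2$ and
\[
\pm h_{ji}\le t_{ji}\le M\ \ \mbox{for an equality},\qquad g_{ji}\le t_{ji},\ \ 0\le t_{ji}\le M\ \ \mbox{for an inequality}.
\]
The payoff becomes $f+\sum_j(-1)^{j-1}\rho_j\sum_it_{ji}$.

\begin{proposition}\label{prop:el}
The elastic form satisfies Assumptions A and B. If $\rho_\ell,\ldots,\rho_1$ are chosen sufficiently large, in this order, then it has the value $v^*$, its nodes are those of (\ref{prob}) with $t=0$, and it is regular whenever (\ref{prob}) is regular.
\end{proposition}
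{\bf Proof}. To verify MFCQ, move $x_j$ slightly towards the origin and move each $t_{ji}$ at unit speed away from its active bounds. To verify Assumption B, keep $x_j$ constant and let $t_{ji}$ be a fixed strict convex combination of $M$ and the violation of the $i$th constraint.

Eliminate $t$ and omit the penalties already paid. The value functions then satisfy
\[
\widetilde U_{j-1}(u)=-\min_{|x|\le R}\big[\widetilde U_j(u,x)+\rho_j\,{\rm res}_j(u,x)\big]
\]
and are Lipschitz on the product of balls. Suppose that $\widetilde U_j=U_j$ near $H_j$, and take $\rho_j>\kappa\,{\rm Lip}(\widetilde U_j)$. By (\ref{eb}), for $u$ near $H_{j-1}$ all minimizers lie in $X_j(u)$. Hence $\widetilde U_{j-1}=U_{j-1}$ near $H_{j-1}$, with the same minimizers.

If (\ref{prob}) is regular, also take $\rho_j$ larger than the absolute values of the multipliers at the finitely many nodes of level $j$. An equality with multiplier $\mu$ gives two active constraints with multipliers $(\rho_j\pm\mu)/2$. An active inequality with multiplier $\lambda$ gives two, with multipliers $\lambda$ and $\rho_j-\lambda$. An inactive inequality gives one, with multiplier $\rho_j$. All these multipliers are positive, and the active gradients are independent. The critical subspace is the old one with zero $t$-component, and the Hessian of the Lagrangian on it is unchanged. The local values change only by linear terms in the earlier $t$'s, so the argument continues at the preceding level. \hfill$\Box$

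\subsection{A Positivstellensatz for alternating quantifiers}
Let Assumption B hold. A \emph{$j$-frame} consists of variables $s\in\R^m$ with $m\ge0$, finitely many polynomials $b_i(s)$ such that $K=\{s:b_i(s)\ge0\ \forall i\}$ is nonempty and compact, and a polynomial map $u(s)$ with $u(K)\subset H_j$. We write $T$ for the preordering generated by the $b_i$, that is, the set of finite sums of terms $P^2\prod_{i\in I}b_i$ with $P\in\R[s]$. The \emph{extension} of a $(j-1)$-frame is the $j$-frame with variables $(s,x)$, additional generators $-g_{ji}(u(s),x)$ and map $(u(s),x)$.

\begin{definition}\label{def:cert}
For $W\in\R[s]$, certifiable inequalities on a frame are defined recursively.
\begin{itemize}
\item[(a)] $U_\ell(u)\ge W$ is certifiable if $U_\ell(u)-W\in T$, and $U_\ell(u)\le W$ is certifiable if $W-U_\ell(u)\in T$.
\item[(b)] $U_{j-1}(u)\le W$ is certifiable if $U_j(u,x)\ge-W$ is certifiable on the extension.
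\item[(c)] $U_{j-1}(u)\ge W$ is certifiable if there are finitely many $p_i,W_i\in\R[s]$ and $\xi_i\in\R[s]^{n_j}$ such that each $U_j(u,\xi_i)\le-W_i$ is certifiable and
\[
p_i\in T,\qquad \sum_ip_i=1,\qquad -g_j(u,\xi_i)\in T\ \mbox{componentwise},\qquad \sum_ip_iW_i-W\in T .
\]
\end{itemize}
\end{definition}

By (\ref{U}), a certifiable inequality is true on $K$. A certificate is a finite list of polynomial identities. In (c), it tells the player to choose $\xi_i(s)$ with probability $p_i(s)$.

We call a smooth germ at $\bar s\in K$ \emph{firm} if it has the form $Q+\sum_{i\in I}\nu_ib_i$, where $Q$ and the $\nu_i$ are smooth and
\[
Q(\bar s)=0,\quad\nabla Q(\bar s)=0,\quad\nabla^2Q(\bar s)\succ0,\qquad b_i(\bar s)=0,\quad\nu_i(\bar s)>0\quad(i\in I).
\]
When $m=0$, the zero germ is firm. A firm germ is at least $c|s-\bar s|^2$ on $K$ near $\bar s$, for some $c>0$. It stays firm if we add a germ whose value and gradient at $\bar s$ vanish and whose Hessian there is small.

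\begin{lemma}\label{lem:sch}
Let $P\in\R[s]$ be nonnegative on $K$. If $P$ has finitely many zeros in $K$ and is firm at each of them, then $P\in T$.
\end{lemma}
{\bf Proof}. Without zeros this is Schm\"udgen's theorem \cite{Schm}. Scheiderer's local-global principle \cite[Corollary 3.17]{Sche} concerns a polynomial that is nonnegative with finitely many zeros on the compact set $K$. It states that the polynomial belongs to $T$ if, at each zero, it belongs to the preordering generated by the $b_i$ in the ring of formal power series. In that ring each $\nu_i$ is a square, and $Q$ is a sum of squares by the Morse lemma. \hfill$\Box$

\begin{proposition}\label{prop:main}
Let Assumptions A and B hold. Take a $j$-frame and $W\in\R[s]$, and put $Z=\{s\in K:U_j(u(s))=W(s)\}$. Suppose either that $Z$ is empty, or that (\ref{prob}) is regular, $Z$ is finite and $u(Z)$ consists of nodes.
\begin{itemize}
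\item[(i)] Let $U_j(u)\ge W$ on $K$. Suppose that at each $\bar s\in Z$ there are smooth positive weights $\pi_i(s)$ with sum one such that $\sum_i\pi_i\varphi_i(u)-W$ is firm, where the $\varphi_i$ are the pieces of $u(\bar s)$. Then $U_j(u)\ge W$ is certifiable.
\item[(ii)] Let $U_j(u)\le W$ on $K$. Suppose that $W-\varphi(u)$ is firm at each $\bar s\in Z$, for every piece $\varphi$ of $u(\bar s)$. Then $U_j(u)\le W$ is certifiable.
\end{itemize}
\end{proposition}
{\bf Proof}. For $j=\ell$, both parts follow from Lemma \ref{lem:sch}. We assume them at level $j$ and prove them at level $j-1$. Write $g=g_j$.

\smallskip\emph{Part (ii).} On the extension we have $U_j(u,x)\ge-W$. Equality holds exactly at the finitely many points $(\bar s,\bar x)$ for which $\bar s\in Z$ and $z=(u(\bar s),\bar x)$ is a node. Fix one of them. Let $\varphi_i$ be the pieces of $z$, let $\bar\varphi$ be their average, and let $I$ be the active set of $g$ at $z$. Let $\alpha_i(u)$ and $\lambda_l(u)$ be the multipliers of $({\rm P}_z)$. For $c>0$, put
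\[
\pi_i=\alpha_i+c(\varphi_i-\bar\varphi).
\]
These weights have sum one and are positive near $z$. Consider the augmented Lagrangian
\begin{equation}\label{aug}
\begin{aligned}
Q_1&=\sum_i\pi_i\varphi_i+\sum_{l\in I}(\lambda_l+cg_l)g_l-\psi_z\\
&=\sum_i\alpha_i\varphi_i+\sum_{l\in I}\lambda_lg_l-\psi_z+c\sum_i(\varphi_i-\bar\varphi)^2+c\sum_{l\in I}g_l^2 .
\end{aligned}
\end{equation}
Both $Q_1$ and $\nabla_xQ_1$ vanish on the graph of $x_z$. By the second-order sufficient condition and Finsler's lemma, $\nabla^2_{xx}Q_1(z)\succ0$ for large $c$. So $Q_1(u(s),x)$ has a local minimum $0$ at $(\bar s,\bar x)$, and its Hessian there is positive definite on the subspace $\{ds=0\}$. Now
\[
\sum_i\pi_i\varphi_i+W=Q_1+\sum_{l\in I}(\lambda_l+cg_l)(-g_l)+\big(W+\psi_z(u)\big).
\]
By hypothesis the last term is a firm germ $Q(s)+\sum\nu_ib_i$. The Hessian of $Q_1+Q$ in $(s,x)$ is positive definite, so the left side is firm. Part (i) at level $j$ and rule (b) give the result.

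\smallskip\emph{Part (i).} We first construct smooth data for rule (c), and then make them polynomial. We use the following consequence of Assumption B and the Weierstrass theorem. If $s_0\in K$ and $g(u(s_0),x_0)<0$, then there are polynomial maps $\xi$ with $g(u,\xi)<0$ on $K$ and with $\xi(s_0)$ arbitrarily close to $x_0$. Call them \emph{strict responses}.

\smallskip\emph{Step 1: responses near $Z$.} Let $\bar s\in Z$, let $z=(a,\bar x)$ be a child of $a=u(\bar s)$, and let $\pi_z$ be the given weight of the piece $-\psi_z$. Choose $d_z$ with $\nabla_xg_l(z)^Td_z<0$ for all active $l$. Choose $C$ larger than $\nabla_x\varphi(z)^Td_z$ for all such $z$ and all their pieces $\varphi$. Near $\bar s$, put
\[
\xi_z=x_z(u)+\varepsilon|s-\bar s|^2d_z,\qquad W_z=-\psi_z(u)-C\varepsilon|s-\bar s|^2 .
\]
For active $l$ and every piece $\varphi$ of $z$, each of the germs
\begin{equation}\label{germs}
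-g_l(u,\xi_z),\qquad -W_z-\varphi(u,\xi_z)
\end{equation}
is a positive multiple of $|s-\bar s|^2$ up to third-order terms. Hence these germs are firm. We fix $\varepsilon>0$ so small that $\sum_z\pi_zW_z-W$ is also firm at $\bar s$.

To extend $\xi_z$, take a small $\delta>0$ and a strict response $\xi$ with $\xi(\bar s)$ very close to $\bar x+\delta d_z$. For $s$ near $\bar s$, the active constraints decrease along the segment from $\xi_z(s)$ to $\xi(s)$, and the other constraints stay negative. Joining $\xi_z$ to $\xi$ by a smooth cutoff therefore gives a smooth map, still called $\xi_z$, with the same germ at $\bar s$ and with $g(u,\xi_z)<0$ on $K\setminus\{\bar s\}$. By a cutoff with smaller support, join $W_z$ to a constant less than $-\max_{H_j}U_j$. Then $-W_z-U_j(u,\xi_z)>0$ on $K\setminus\{\bar s\}$, by (\ref{germs}) and Lemma \ref{lem:pieces}. We make this construction for every pair $(\bar s,z)$.

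\smallskip\emph{Step 2: responses away from $Z$.} Let $s_0\in K\setminus Z$. By MFCQ, strictly feasible points are dense in $X_j(u(s_0))$. So some strict response $\xi$ satisfies $-U_j(u,\xi)>W$ at $s_0$. Choose a polynomial $W_\xi$ with $W_\xi<-U_j(u,\xi)$ on $K$ and $W_\xi(s_0)>W(s_0)$. Note that $W_\xi<W$ on $Z$.

\smallskip\emph{Step 3: weights.} Cover $K$ by small disjoint balls around the points of $Z$ and finitely many of the sets $\{W_\xi>W\}$. Take a subordinate smooth partition of unity $\{\chi_{\bar s},\chi_\xi\}$. Then $\chi_{\bar s}=1$ near $\bar s$. Give $(\xi_z,W_z)$ the weight $\chi_{\bar s}\pi_z$, and give $(\xi,W_\xi)$ the weight $\chi_\xi$. Relabel the data as $(p_i,\xi_i,W_i)$, $i=1,\ldots,N$. The function $\sum_ip_iW_i-W$ is positive on $K\setminus Z$ and firm at each point of $Z$.

Let $\theta=\prod_{\bar s\in Z}|s-\bar s|^2$, and replace $p_i$ by $(1-\varepsilon'\theta)p_i+\varepsilon'\theta/N$ with $\varepsilon'>0$ small. Then all the functions
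\begin{equation}\label{list}
p_i,\qquad -g_l(u,\xi_i),\qquad \sum_ip_iW_i-W,\qquad -W_i-U_j(u,\xi_i)
\end{equation}
are positive on $K\setminus Z$. At a point of $Z$, a function of the first three kinds is positive or firm. A function of the last kind is positive there, or is the minimum of firm germs from (\ref{germs}). Hence all of them are at least $c\theta$ on $K$, for some $c>0$.

\smallskip\emph{Step 4: polynomial approximation.} If $m=0$, the data are already constants. Otherwise, let $\phi$ be smooth near $K$, and let $P$ be a polynomial with the same $4$-jets as $\phi$ on $Z$. The quotient $(\phi-P)/\theta^2$ extends continuously to $K$, so it is uniformly within $\varepsilon''$ of a polynomial $S$. The polynomial $P+\theta^2S$ has the same $2$-jets as $\phi$ on $Z$, and differs from $\phi$ by at most $\varepsilon''\theta^2$ on $K$.

Apply this to the $\xi_i$, the $W_i$ and $p_1,\ldots,p_{N-1}$, and put $p_N=1-\sum_{i<N}p_i$. The functions (\ref{list}) are Lipschitz in these data. For small $\varepsilon''$ they remain at least $c\theta/2$ on $K$. Their values on $Z$ are unchanged, and the firm germs stay firm. By Lemma \ref{lem:sch}, the functions of the first three kinds belong to $T$. By part (ii) at level $j$, each inequality $U_j(u,\xi_i)\le-W_i$ is certifiable. Thus rule (c) applies. \hfill$\Box$

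\medskip
On the $0$-frame with $m=0$ we have $T=\R_+$. There we read $U_0\le-\gamma$ as $v^*\ge\gamma$, and $U_0\ge-\gamma$ as $v^*\le\gamma$.

\begin{theorem}\label{th:cert}
(Global Optimality Certificates) Let Assumptions A and B hold. Then $v^*\ge\gamma$ is certifiable for every $\gamma<v^*$, and $v^*\le\gamma$ is certifiable for every $\gamma>v^*$. If (\ref{prob}) is regular, both are certifiable for $\gamma=v^*$.
\end{theorem}
{\bf Proof}. Apply Proposition \ref{prop:main} with $j=m=0$. If $\gamma\ne v^*$, then $Z$ is empty. If $\gamma=v^*$, all the germs in its hypotheses are zero and hence firm. \hfill$\Box$

\section{Semidefinite Relaxations}
Searching for the responses in a certificate is a nonconvex problem. We now construct convex programs that contain no responses as unknowns, yet reproduce every certifiable bound.

A \emph{program with parameter $u$} has the form
\[
\cP(u):\qquad\max_w\ c(u;w)\quad{\rm s.t.}\quad E(u;w)=0,\quad A(u;w)\succeq0,
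\]
where $c$, the vector $E$ and the symmetric matrix $A$ are affine in $w$ and polynomial in $u$. We alternate two operations.

The first is the \emph{negated dual}
\[
\cP^*(u):\qquad\max_{\beta,\eta,Y}\ -\beta\quad{\rm s.t.}\quad c+\eta^TE+\langle Y,A\rangle=\beta\ \mbox{ identically in }w,\quad Y\succeq0 .
\]

The second applies to a program with parameter $(u,x)$, where $x=x_j$. Put $B_I=\prod_{i\in I}(-g_{ji}(u,x))$. The \emph{lift of order $r$} is the program $\cR(u)$ that maximizes $\gamma$ subject to the following identities in $x$:
\begin{equation}\label{lift}
\begin{aligned}
c(u,x;w(x))-\gamma-\sum_{|I|\le r}B_I\,\sigma_I(x)&=0,\\
A(u,x;w(x))-\sum_{|I|\le r}B_I\,S_I(x)&=0,\\
E(u,x;w(x))&=0 .
\end{aligned}
\end{equation}
Here $w(x)$ is a polynomial vector, the $\sigma_I$ are sums of squares and the $S_I$ are sum-of-squares matrices, all of degree at most $2r$. The variables are $\gamma$, the coefficients of $w(x)$, and positive semidefinite Gram matrices of the $\sigma_I$ and $S_I$. Thus $\cR$ is a program with parameter $u$. Polynomial solutions of parametric matrix inequalities and their sum-of-squares relaxations are known from \cite{Bli,SH}, and polynomial decision rules from \cite{BIP}.

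Fix $k\ge1$ and put $r_j=k^{\ell+1-j}$. Let $\cP_\ell$ be the program with no variables and objective $U_\ell$. For $j=\ell,\ldots,1$, define
\begin{equation}\label{hier}
\cR_j=\mbox{the lift of $\cP_j$ of order $r_j$},\qquad \cP_{j-1}=\cR_j^* .
\end{equation}
Then $\cR_1$ is an ordinary semidefinite program, and we denote its value by $v_k$. It is assembled from the coefficients of (\ref{prob}) without solving any subproblem. If $k$, $\ell$ and the degrees of the data are fixed, its size is polynomial in the numbers of variables and constraints. For $\ell=1$ it is the Schm\"udgen-type version of Lasserre's relaxation, and for $\ell=2$ it follows the idea of \cite{Bach}.

In the negated dual of a lift, the multipliers of the first identity in (\ref{lift}) define a linear form $L$ on polynomials in $x$, up to the degree of that identity. On a frame, we extend $L$ linearly over $\R[s]$.

We study programs whose parameter is the map $u(s)$ of a frame. Let $M(T)$ be the set of finite sums of matrices $tvv^T$, where $t\in T$ and $v$ is a polynomial vector. The \emph{consequences} of $\cP$ are the following affine functions of $w$, with coefficients in $\R[s]$:
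\[
\cC(\cP)=\{t+\eta^TE+\langle Y,A\rangle:\ t\in T,\ \eta\mbox{ polynomial in }s,\ Y\in M(T)\}.
\]
This set is closed under addition and under multiplication by $T$. We write $\cP\preccurlyeq W$ if $W-c\in\cC(\cP)$. We write $\cP\succcurlyeq W$ if some polynomial vector $w(s)$ satisfies $E=0$, $A\in M(T)$ and $c-W\in T$. The \emph{witness} of such a statement is the list of polynomials used, including those squared in the representations in $T$ and $M(T)$.

\begin{lemma}\label{lem:rules}
Let $\cR$ be the lift of $\cP$ of order $r$ at level $j$, where $r$ is at least the number of components of $g_j$. Fix a $(j-1)$-frame and $W\in\R[s]$.
\begin{itemize}
\item[(i)] If $\cR\preccurlyeq W$, then $\cR^*\succcurlyeq-W$.
\item[(ii)] We have $\pm(L(1)-1)\in\cC(\cR^*)$. Also $L(\sigma)\in\cC(\cR^*)$ if $\sigma$ belongs to the preordering of the extension, with a witness of degree at most $r$.
\item[(iii)] Let $\cP\succcurlyeq F$ on the extension, with a witness of degree at most $r$. Then $\beta-L(F)\in\cC(\cR^*)$. If $F=W$, then $\cR\succcurlyeq W$ and $\cR^*\preccurlyeq-W$.
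\item[(iv)] Let $\xi(s)$ be polynomial with $-g_j(u,\xi)\in T$. Then $c(u,\xi;w(\xi))-\gamma\in\cC(\cR)$, and $\phi(w(\xi))\in\cC(\cR)$ for every $\phi\in\cC(\cP(u,\xi))$. In particular, $\cP(u,\xi)\preccurlyeq W$ implies $\cR\preccurlyeq W$.
\end{itemize}
\end{lemma}
{\bf Proof}. (i) If $W-c=t+\eta^TE+\langle Y,A\rangle$ for the data of $\cR$, take the point $(W-t,\eta,Y)$ of $\cR^*$.

(ii) The coefficient of $\gamma$ in the defining identity of $\cR^*$ is $1-L(1)$. An element of the preordering of the extension, or of its matrix version, is a sum of terms $B_I\,t\,v(s,x)v(s,x)^T$ with $t\in T$. Expanding $v$ in monomials of $x$ gives Gram matrices in $M(T)$. Let $G$ collect those of $\sigma$. The linear part of the defining identity in the direction $G$ reads $\langle Y,G\rangle-L(\sigma)=0$, which proves the claim.

(iii) Take $w(x)$ from the witness. As in (ii), take Gram matrices $G\in M(T)$ that represent $c-F$ and $A$. With $\gamma=0$, the left sides of (\ref{lift}) are $F$, $0$ and $0$. The defining identity of $\cR^*$ at this point reads $L(F)+\langle Y,G\rangle=\beta$, so $\beta-L(F)\in\cC(\cR^*)$. If $F=W$, the same point with $\gamma=W$ shows that $\cR\succcurlyeq W$, and (ii) gives $\beta-W\in\cC(\cR^*)$.

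(iv) Substituting $x=\xi$ in (\ref{lift}) forms polynomial combinations of the equality constraints of $\cR$. Modulo these, $E(u,\xi;w(\xi))$ vanishes and, for $Y\in M(T)$,
\[
\langle Y,A(u,\xi;w(\xi))\rangle=\sum_I\big\langle B_I(u,\xi)\,Y\otimes[\xi][\xi]^T,\ G_I\big\rangle .
\]
Here $[\xi]$ is the vector of monomials in $\xi$ of degree at most $r$, and $G_I$ is the Gram matrix of $S_I$. The multiplier of each $G_I$ lies in $M(T)$. The first identity of (\ref{lift}) is treated in the same way. For the last assertion, take $\phi=W-c$ and add the two consequences. \hfill$\Box$

\medskip
For a fixed problem, the data of all programs in (\ref{hier}) have degree bounded in their parameters, independently of $k$. So, for a fixed frame and fixed $W$, $F$ and $\xi$, parts (i)--(iii) raise the degree of a witness by $O(1)$, and part (iv) raises it by $O(r)$.

\begin{proposition}\label{prop:sim}
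If $U_j(u)\ge W$ is certifiable on a frame, then $\cP_j\succcurlyeq W$ for all large $k$. If $U_j(u)\le W$ is certifiable, then $\cP_j\preccurlyeq W$ for all large $k$. The witnesses have degree $O(k^{\ell-j})$.
\end{proposition}
{\bf Proof}. For $j=\ell$ this is Definition \ref{def:cert}(a). Assume the claims at level $j$.

In case (b) of the definition, $\cP_j\succcurlyeq-W$ on the extension. The witness has degree $O(k^{\ell-j})$, which is at most $r_j$ for large $k$. Lemma \ref{lem:rules}(iii) gives $\cR_j\succcurlyeq-W$ and $\cP_{j-1}\preccurlyeq W$.

In case (c), $\cP_j(u,\xi_i)\preccurlyeq-W_i$. Lemma \ref{lem:rules}(iv) gives $-W_i-\gamma\in\cC(\cR_j)$, with degree $O(r_j)$. Multiply by $p_i$, sum over $i$, and add $\sum_ip_iW_i-W\in T$. We obtain $\cR_j\preccurlyeq-W$, and hence $\cP_{j-1}\succcurlyeq W$ by Lemma \ref{lem:rules}(i). \hfill$\Box$

\begin{theorem}\label{th:sdp}
(Convergence and Finite Convergence) Let $\ell$ be arbitrary and let Assumption A hold. If Assumption B fails, replace (\ref{prob}) by its elastic form, with parameters as in Proposition \ref{prop:el}.
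\begin{itemize}
\item[(i)] We have $v_k\to v^*$ as $k\to\infty$.
\item[(ii)] If (\ref{prob}) is regular, then for all large $k$ we have $v_k=v^*$, and both $\cR_1$ and its dual attain this value.
\item[(iii)] If in addition the optimal first move $\bar x$ is unique, then for all large $k$ every optimal solution of $\cR_1^*$ satisfies $L(x_1)=\bar x$.
\end{itemize}
\end{theorem}
{\bf Proof}. Consider the step $j=1$ in the proof of Proposition \ref{prop:sim}, with $m=0$. A certificate for $v^*\ge\gamma$ gives $\cR_1\succcurlyeq\gamma$, that is, a feasible point of value at least $\gamma$. A certificate for $v^*\le\gamma$ gives $\cR_1\preccurlyeq\gamma$, that is, a dual feasible point with $\beta\le\gamma$. Parts (i) and (ii) follow from Theorem \ref{th:cert} and weak duality.

For (iii), the proof of Proposition \ref{prop:main}(ii) gives weights for which $\sum_i\pi_i\varphi_i-v^*$ is firm at $\bar x$. Since $\bar x$ is the only minimizer, $F=v^*+\varepsilon|x_1-\bar x|^2$ satisfies the hypotheses of Proposition \ref{prop:main}(i) on $X_1$ for small $\varepsilon>0$. Hence $\cP_1\succcurlyeq F$ and $\beta-L(F)\in\cC(\cR_1^*)$ for large $k$. At an optimal solution we have $\beta=v^*$ and $L(1)=1$, so $L(|x_1-\bar x|^2)\le0$. As $L$ is nonnegative on squares of affine functions, the Cauchy-Schwarz inequality gives $L(x_1)=\bar x$. \hfill$\Box$

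\section{Genericity of Exactness}
\subsection{Three levels}
With three levels, the first player could steer the second into a degenerate position. We show that for generic payoffs this is never optimal. G\"unzel, Jongen and Stein (2008) \cite{GJS} proved a result of this kind for local minimizers of smooth generalized semi-infinite programs.

\begin{theorem}\label{th:gen}
(Generic Exactness for Three Levels) Let $\ell=3$ and let Assumption A hold. Suppose that LICQ holds for $X_j(u)$ at $x$ whenever $(u,x)\in H_j$. Let $D\ge6(n_1+n_2)$, and let $\Theta$ be the space of polynomials in $u_3$ of degree at most $D$. Then, for all $q\in\Theta$ outside a semialgebraic set of lower dimension, the problem with payoff $f+q$ is regular. In particular, Theorem \ref{th:sdp}(ii) applies to it.
\end{theorem}
{\bf Proof}. By LICQ in $({\rm P}_z)$, a regular node of level $j$ has at most $n_j+1$ children. The first two derivatives of the pieces are rational in the derivatives of the data. So the set of $q$ that give a regular problem is semialgebraic, and it suffices to show that its complement has empty interior. Write $V_j=(-1)^{j-1}U_j$ for the value in terms of the payoff.

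\smallskip\emph{Step 1: stationary subtrees.} For a node $z$ of level $j$, let $\mathcal N(z)$ be the cone of full gradients $\nabla(\mu^Th_j+\lambda^Tg_j)(z)$ with $\lambda\ge0$ and $\lambda^Tg_j(z)=0$. The subgradient estimate for marginal functions \cite[Theorem 10.13, with 6.14 and 10.9]{RW} gives, for Clarke subdifferentials,
\[
\partial V_{j-1}(a)\subset{\rm conv}\bigcup_{z\ {\rm child\ of}\ a}\big\{\zeta:\ (\zeta,0)\in\partial V_j(z)+(-1)^{j-1}\mathcal N(z)\big\}.
\]
Each set in the union is convex. Start from $0\in\partial V_1(\bar x)+\mathcal N(\bar x)$ at an optimal first move $\bar x$, and apply this estimate and Carath\'eodory's theorem at the next two levels. We obtain a subtree of nodes with one node of level $1$ and at most $n_1+1$ nodes of level $2$, each with at most $n_1+n_2+1$ children. We also obtain positive weights $p_z$ with sum one on its leaves, and complementary multipliers $\mu_z$ and $\lambda_z\ge0$, such that
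\begin{equation}\label{treeL}
\sum_{z\ {\rm leaf}}p_z\,(f+q)(z)+\sum_{j=1}^3(-1)^{j-1}\sum_{z\ {\rm of\ level}\ j}p_z\big(\mu_z^Th_j(z)+\lambda_z^Tg_j(z)\big)
\end{equation}
is stationary in all moves of the subtree. Here the weight of an inner node is the total weight of the leaves below it. We call such a weighted subtree \emph{stationary}.

The shape and the active sets of the subtree form its \emph{type}, and there are finitely many types. Let $\cM$ be the set of feasible assignments of moves of a given type, with distinct siblings. By LICQ, the Jacobian of the active constraints is block triangular of full row rank. So $\cM$ is a manifold, and the weights determine the multipliers in (\ref{treeL}). Let $F_q(m)$ be the vector of payoffs at the leaves of $m\in\cM$. A stationary subtree solves the square system
\begin{equation}\label{sys}
F_q(m)=\gamma{\bf 1},\qquad p^TDF_q(m)=0
\end{equation}
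in $(m,p,\gamma)$, with $p$ in the open simplex.

A given leaf can be separated from the others by a product $e$ of at most $2n_1+n_2$ affine functions, equal to one at that leaf and zero at the others. Multiplying $e^3$ by quadratics shows that $\Theta$ realizes arbitrary $2$-jets at the leaves. Thus the derivative of (\ref{sys}) in $q$ is surjective. By Sard's theorem, for almost every $q$ all solutions of (\ref{sys}), of all types, are nonsingular.

\smallskip\emph{Step 2: perturbations that fix the subtree.} Suppose that the irregular $q$ contain an open set. By semialgebraic selection, a stationary subtree of constant type can be chosen continuously on a smaller open set. Take $q_0$ in this set for which the chosen solution $(m,p,\gamma)$ is nonsingular. Then $[DF_{q_0}(m),-{\bf1}]$ is surjective, so
\begin{equation}\label{range}
{\rm range}\,DF_{q_0}(m)=p^\perp .
\end{equation}
Let $\cK$ be the space of $q\in\Theta$ that vanish at the leaves and for which $\sum_zp_zq(z)$ has zero differential on $\cM$ at $m$. For $q\in\cK$, the triple $(m,p,\gamma)$ also solves (\ref{sys}) for $q_0+q$. Local uniqueness and continuity of the selection give:

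\smallskip\noindent$(*)$ \emph{For all small $q\in\cK$, the same weighted subtree consists of nodes, and is stationary, for $q_0+q$.}

\smallskip
We draw three conclusions.

First, the subtree contains all nodes. Otherwise there is a node $z$ of some level $j$ outside it whose parent is in it. Take a polynomial $e(u_j)$ of degree at most $2n_1+n_2+1$ that equals one at $z$ and vanishes at the level $j$ nodes of the subtree. Then $\pm te^2\in\cK$, and this perturbation changes $V_j$ by exactly $\pm te^2$. For one sign, $z$ becomes strictly better than its siblings in the subtree. This contradicts $(*)$.

Second, the multiplier of each inequality $g_{ji}$ active at a node $z$ is positive. Indeed, take $q$ with the $1$-jet of $\pm tg_{ji}$ at the leaves below $z$, or at $z$ itself if it is a leaf, and with zero $1$-jet at the other leaves. Then $q\in\cK$. It shifts the multiplier by $t$ in either direction, and the multiplier stays nonnegative by $(*)$.

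Third, every leaf is regular. Take $q$ with zero $1$-jets at all leaves and with Hessian $-tI$ at the given leaf. By $(*)$, the second-order necessary condition holds there for $q_0+q$. Hence the sufficient condition holds for $q_0$.

\smallskip\emph{Step 3: the second level.} Let $a$ be a node of level $2$ with $N$ children $z$. Near $a$ we have $V_2=\min_z\psi_z$. Let $E_a\subset\R^{n_2}$ be the tangent space of the active constraints at $a$, and let $\delta_z$ be the restriction of $\nabla_{x_2}\psi_z(a)$ to $E_a$. Stationarity gives $\sum_zp_z\delta_z=0$. Elements of $\cK$ whose gradients at the leaves have only an $x_2$-component change the $\delta_z$ arbitrarily, subject to this relation. We add a small such element to $q_0$, which preserves Step 2, so that at every $a$ the $\delta_z$ have rank $\min(N-1,\dim E_a)$. We now define a probability vector $\alpha^a$ on the children of $a$.

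If $N-1\le\dim E_a$, then $({\rm P}_a)$ satisfies LICQ and strict complementarity. The multipliers of its pieces are $\alpha^a_z=p_z/p_a$. Take $q\in\cK$ with the $2$-jet of $t|x_2-\bar x_2|^2$ at the children of $a=(\bar x,\bar x_2)$, and with zero $2$-jet at the other leaves. It adds $2tI$ to each $\nabla^2_{x_2x_2}\psi_z(a)$. As before, $(*)$ yields the second-order sufficient condition. So $a$ is regular.

If $N-1>\dim E_a$, we call $a$ \emph{overdetermined}. Then there is a positive probability vector $\alpha^a\ne(p_z/p_a)_z$ with $\sum_z\alpha^a_z\delta_z=0$. We take it so close to $(p_z/p_a)_z$ that the associated multipliers of the active inequalities are positive. The $\delta_z$ span the dual of $E_a$, so the critical subspace of $({\rm P}_a)$ is $\{0\}$.

In either case, let $\Lambda_a=\sum_z\alpha_z^a\psi_z-\mu^Th_2-\lambda^Tg_2$ be the corresponding Lagrangian, and put $\zeta_a=\nabla_{x_1}\Lambda_a(a)$. Let $\bar\psi$ be the average of the $\psi_z$. Using the weights $\alpha^a_z-c(\psi_z-\bar\psi)$ as in (\ref{aug}), we find that at feasible points near $a$,
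\[
V_2\le\Lambda_a-c\sum_z(\psi_z-\bar\psi)^2-c|h_2|^2-c\sum_{i\ {\rm active}}g_{2i}^2 .
\]
At $a$, the right side has zero gradient in $x_2$ and, for large $c$, a negative definite Hessian in $x_2$. For $x_1$ near $\bar x$, all optimal replies are near the nodes $a$. Therefore
\begin{equation}\label{upper}
V_1(x_1)\le\gamma+\max_a\zeta_a^T(x_1-\bar x)+O(|x_1-\bar x|^2).
\end{equation}
Extend $\alpha^a$ by zero to all leaves. Let $\dot m$ be tangent to $\cM$ at $m$, with first component $\dot x_1$. The active constraints have zero derivative along $\dot m$, so the gradient formula for $\psi_z$ gives
\begin{equation}\label{link}
(\alpha^a)^TDF_{q_0}(m)\,\dot m=\zeta_a^T\dot x_1 .
\end{equation}

Suppose that some $a$ is overdetermined. The $\alpha^a$ have disjoint supports, so they and $p$ are linearly independent. By (\ref{range}) and (\ref{link}), some $\dot m$ has $\zeta_a^T\dot x_1=-1$ for all $a$. Along a curve in $X_1$ with velocity $\dot x_1$, inequality (\ref{upper}) contradicts the optimality of $\bar x$. Hence all nodes of level $2$ are regular.

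\smallskip\emph{Step 4: the first level.} The pieces of $\bar x$ have gradients $\zeta_a$. Suppose that $\sum_a\nu_a=0$ and that $\sum_a\nu_a\zeta_a$ vanishes on the tangent space of the active constraints at $\bar x$. By (\ref{link}) and (\ref{range}), $\sum_a\nu_a\alpha^a$ is a multiple of $p$. Its entries sum to zero, so $\nu=0$. This proves LICQ for $({\rm P}_{\bar x})$. Strict complementarity follows from $p_a>0$ and Step 2. The second-order sufficient condition follows from $(*)$ with $q=-t|x_1-\bar x|^2$. So the problem is regular for $q_0$, a contradiction. \hfill$\Box$

\subsection{Four levels}
With one more level, the first player can profit from a degenerate position. Write the moves as $x,y,z,\omega$. Each ranges over $[-1,1]$, described by the constraint that its square is at most one. Assumptions A and B and LICQ hold. Put
\[
f_0=3(1-z^2)+\frac{1-z}2\,(\omega-1-y)+\frac{1+z}2\,\big(\omega^2-1+2y+\omega(x+y)\big).
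\]

\begin{theorem}\label{th:four}
(Stable Failure for Four Levels) Let $f$ be any polynomial sufficiently close to $f_0$ in $C^2([-1,1]^4)$. Then the problem $\min_x\max_y\min_z\max_\omega f$ has $v_k>v^*$ for all large $k$. In particular, it is not regular, and the bound $v^*\le\gamma$ has no certificate for $\gamma=v^*$.
\end{theorem}
{\bf Proof}. Put $\varepsilon=1/100$ and
\[
\varphi_0=f(x,y,-1,1),\qquad\varphi_+=f(x,y,1,1),\qquad\varphi_-=f(x,y,1,-1).
\]
These functions are $C^2$-close to $-y$, $x+3y$ and $y-x$. They therefore take a common value $\bar v$ at a point $(\bar x,\bar y)$ near the origin. The payoff is increasing in $\omega$ at $z=-1$ and convex in $\omega$ at $z=1$. Since $\varphi_0$ decreases in $y$ and $\varphi_\pm$ increase,
\[
v^*\le\max_y\ \min\{\varphi_0,\max(\varphi_+,\varphi_-)\}(\bar x,y)=\bar v .
\]
We show that $v_k>\bar v$ for large $k$.

\smallskip\emph{Step 1: consequences of $\cR_2$.} Take the responses $\omega_+=1$ and $\omega_-=-z$, and put $F_\pm=\frac{1-z}2\varphi_0+\frac{1+z}2\varphi_\pm$. Then
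\[
f(x,y,z,\omega_\pm)-F_\pm=(1-z^2)S_\pm ,
\]
where $-S_\pm$ is a second divided difference in $z$. For $f_0$ we have $S_+=3$ and $S_-=2+(x+y-z)/2\ge1/2$. So the polynomials $S_\pm$ are positive on the cube for $f$ near $f_0$. By Lemma \ref{lem:sch}, both inequalities $U_3\ge F_\pm$ are certifiable, and hence $\cP_3\succcurlyeq F_\pm$.

In $\cP_2=\cR_3^*$, put $\pi=L((1+z)/2)$. Note that $2(1\pm z)=(1\pm z)^2+(1-z^2)$. By Lemma \ref{lem:rules}(ii) and (iii), the functions $\pi$, $1-\pi$ and $\beta-(1-\pi)\varphi_0-\pi\varphi_\pm$ are consequences of $\cP_2$. In the lift $\cR_2$, the variable $\pi$ becomes a polynomial $\pi(y)$ of degree at most $2r_2$.

Let $T\subset\R[x]$ be generated by $1-x^2$. By the Markov-Luk\'acs theorem, $T$ contains every polynomial that is nonnegative on $[-1,1]$, with a witness whose degree is bounded in terms of the degree of that polynomial. Let $\xi$ be any affine map of $[-1,1]$ into itself. By Lemma \ref{lem:rules}(iv),
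\begin{equation}\label{cons}
\pi(\xi),\quad1-\pi(\xi),\quad-\gamma-(1-\pi(\xi))\varphi_0(x,\xi)-\pi(\xi)\varphi_\pm(x,\xi)\ \in\ \cC(\cR_2),
\end{equation}
with witnesses of degree $O(r_2)$, uniformly in $\xi$. Call $W\in\R[x]$ \emph{valid} if $-\gamma-W\in\cC(\cR_2)$. Below we combine the functions (\ref{cons}) only with multipliers of degree bounded independently of $k$.

\smallskip\emph{Step 2: a valid polynomial that exceeds $\bar v$ away from $\bar x$.} Choose affine $\xi_\pm$ with $\xi_\pm(\bar x)=\bar y$ such that $\varphi_0(x,\xi_\pm)$ and $\varphi_\pm(x,\xi_\pm)$ have a common derivative $\kappa_\pm$ at $\bar x$. The slopes of $\xi_+,\xi_-$ are close to $-1/4,1/2$, and $\kappa_+,\kappa_-$ are close to $1/4,-1/2$. Both functions have small second derivatives, so on $[-1,1]$ they are at least
\[
W_\pm=\bar v+\kappa_\pm(x-\bar x)-\varepsilon(x-\bar x)^2 .
\]
By (\ref{cons}), $W_\pm$ are valid. Let $\bar p\kappa_++(1-\bar p)\kappa_-=0$, so that $\bar p$ is close to $2/3$. The weight $p=\bar p+(x-\bar x)/4$ lies in $(0,1)$ on $[-1,1]$. Hence
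\[
W=pW_++(1-p)W_-=\bar v+\Big(\frac{\kappa_+-\kappa_-}4-\varepsilon\Big)(x-\bar x)^2
\]
is valid, and the coefficient in parentheses is positive.

\smallskip\emph{Step 3: a valid polynomial that exceeds $\bar v$ at $\bar x$.} Let $\delta>0$ be small and put $\pi_\pm=\pi(\bar y\pm\delta)$. Take the last function of (\ref{cons}) at $\xi=\bar y+\delta$ with the sign $+$, and at $\xi=\bar y-\delta$ with the sign $-$. Combining them with weights $1/3$ and $2/3$ gives
\[
-\gamma-c_0(x)-c_+(x)\pi_+-c_-(x)\pi_--\tfrac43\delta(\pi_+-\pi_-)\in\cC(\cR_2),
\]
where
\[
\begin{aligned}
c_0&=\tfrac13\varphi_0(x,\bar y+\delta)+\tfrac23\varphi_0(x,\bar y-\delta),\\
c_+&=\tfrac13(\varphi_+-\varphi_0)(x,\bar y+\delta)-\tfrac43\delta,\qquad
c_-=\tfrac23(\varphi_--\varphi_0)(x,\bar y-\delta)+\tfrac43\delta .
\end{aligned}
\]
By the mean value theorem, $c_0(\bar x)\ge\bar v+(1/3-\varepsilon)\delta$ and $|c_\pm(\bar x)|\le\varepsilon\delta$.

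Put $e_\pm=(c_\pm^2+\varepsilon^2\delta^2)/(2\varepsilon\delta)$. Both $e_\pm$ and $c_\pm+e_\pm$ are sums of squares, so
\[
c_\pm\pi_\pm+e_\pm=(c_\pm+e_\pm)\pi_\pm+e_\pm(1-\pi_\pm)\in\cC(\cR_2).
\]
Lagrange interpolation at $2r_2+1$ fixed points $y_i\in[-1,1]$ gives $\pi_+-\pi_-=\sum_id_i\pi(y_i)$, with $\sum_i|d_i|\le C_k\delta$. Thus $\pi_+-\pi_-+C_k\delta\in\cC(\cR_2)$ by (\ref{cons}). It follows that
\[
W'=c_0-e_+-e_--\tfrac43C_k\delta^2
\]
is valid. For small $\delta$ we have $W'(\bar x)\ge\bar v+(\frac13-3\varepsilon-\frac43C_k\delta)\delta>\bar v$.

\smallskip
For small $\tau>0$, the valid polynomial $(1-\tau)W+\tau W'$ has a minimum $v'>\bar v$ on $[-1,1]$. Its degree is bounded independently of $k$. So the constant $v'$ is valid, with a witness of degree $O(r_2)$. Since $r_1=kr_2$, Lemma \ref{lem:rules}(i) and (iii) give $\cP_1\succcurlyeq v'$ and $v_k\ge v'>v^*$ for large $k$. The remaining assertions follow from Theorem \ref{th:sdp} and its proof. \hfill$\Box$

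\section{Some Concluding Remarks}
Jacobian uniqueness entered minimax optimization as a hypothesis for local optimality conditions. Theorems \ref{th:cert} and \ref{th:sdp} show that, for polynomial data under Assumption A, its recursive form also yields global certificates and an exact semidefinite relaxation at any depth, after an exact penalty where needed. Theorems \ref{th:gen} and \ref{th:four} show that generic exactness, under LICQ and in high degree, reaches three levels and fails at four.

We have no bound on the first exact order. Moreover, a single value $v_k$ is not guaranteed to be an upper or a lower bound for $v^*$; rigorous bounds come from the certificates of Definition \ref{def:cert}. It would be useful to extract such a certificate from a solution of $\cR_1$. It is also open whether a different hierarchy can be generically exact for four or more levels.

\end{document}
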